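# Covert Channels in Byzantine-Robust Federated Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a federated bandit, hijacked agents can encode a secret in their reports and let the controller broadcast it. We ask how much regret it costs to limit this channel. We consider $N$ agents, dimension $d$, horizon $T$, communication every $L$ steps, and $f$ Byzantine agents, with $f/N$ bounded below $1/2$. Among algorithms whose policies are set by the controller and whose channel carries at most $b$ nats over the whole run, we prove that the minimax robust regret is

$$\tilde\Theta\left(\min\left\{NT,\ NdL+d\sqrt{NT}+d\sqrt{\frac{f(f+d)\,T}{\min\{b,d\}}}\right\}\right).$$

The upper bound allows time-varying distributions of decision sets and needs no diversity condition. For large coalitions the lower bound extends to arbitrary protocols. In particular, when a constant fraction of the agents can be hijacked, improving on isolated learning by a factor $g\le\sqrt d$ requires a channel of about $g^2$ nats, up to logarithmic factors.

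## 1 Introduction

Federated recommendation systems keep data on users' devices and send only summaries to a trusted controller. Jadbabaie, Li, Qian and Tian (2022) model such a system as a federated linear bandit in which some devices suffer Byzantine attacks. They observe that an attacked device can put private information into its messages, so they require differential privacy with respect to each message. Their private algorithm has regret $\tilde O(d^{3/2}NT^{3/4})$.

Protecting one message does not dispose of this threat. Malware on $f$ devices writes all of their messages, and it can spread a stolen key across them with an error-correcting code. An accomplice needs only to read the broadcasts. Robustness does not help by itself, since arbitrarily small changes to a broadcast can carry information. A controller that ignores the reports closes the channel, but it learns nothing.

*How much information must a controller be willing to carry for the attackers in order to learn from everyone else?* We determine this trade-off up to logarithmic factors.

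**Summary of our contributions.** We define the covert capacity of a federated bandit algorithm and prove three results.

- `Confined-UCB` has covert capacity at most $b$ and attains the regret in the abstract (Theorem 2).
- No algorithm whose policies are set by the controller does better (Theorem 5). For $b\le d/100$, this regret is incurred even when no attack takes place.
- For $f\ge d$ and $b\ge(f/N)^2$, agents that also learn locally do no better, provided $f$ is at least logarithmic and the delay term $NdL$ is not dominant (Theorem 6).

### 1.1 Related work

**Byzantine-robust bandits.** Our model and regret are those of Jadbabaie et al. (2022). Mitra et al. (2022) obtain regret $\tilde O((f/N+N^{-1/2})\sqrt{dT})$ per agent when the agents share finitely many arms. They do not restrict what the broadcasts reveal. We use the optimistic rule of Abbasi-Yadkori et al. (2011), and we downweight uncertain actions as in He et al. (2022).

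**Covert channels.** The confinement problem is due to Lampson (1973), and Millen (1987) measures covert channels by their capacity. Costa et al. (2021) implement such a channel in federated supervised learning. We know of no earlier minimax trade-off between covert capacity and learning performance.

**Differential privacy.** The closest bandit work is Huang et al. (2023), which protects one agent's entire data. Its algorithm needs diversity and margin conditions and assumes honest agents. Xiang et al. (2026) and Ng et al. (2026) combine privacy with corrupted clients, in empirical risk minimization and univariate mean estimation respectively. We use the tree mechanism (Dwork et al., 2010; Chan et al., 2011), shaping its noise by an already released matrix as in private preconditioning (Kamath et al., 2019). One of our lower bounds adapts fingerprinting (Bun et al., 2014) in its score-attack form (Cai et al., 2023).

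**Robust estimation.** Our stability condition is a form of resilience (Steinhardt et al., 2018). Kane et al. (2023) showed that an online filter can control total squared error over all rounds. Our filter uses their idea, but controls the distance to the clean *empirical* mean, which can be far below the sampling error. Our other lower bound uses a sequential version of the mixture argument for Huber contamination (Chen et al., 2018).

## 2 Preliminaries

**Notation.** We write $\|x\|_A^2=x^\top Ax$. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|$ is the Frobenius norm. Let $1\le f<N/2$ and put

$$\alpha=f/N,\qquad C_\alpha=\frac{2-2\alpha}{1-2\alpha},\qquad \iota=C_0\log(2dNT),\qquad h=1+\lfloor\log_2(NT)\rfloor,$$

where $C_0$ is a sufficiently large absolute constant. In particular, $h\le\iota/216$. Tildes hide powers of $\iota$.

### 2.1 Problem setup

**Federated linear bandits.** At step $t$, agent $i$ receives a compact decision set $\mathcal D_i^t$ in the unit ball of $\mathbb R^d$. It selects $x_i^t\in\mathcal D_i^t$ and observes $r_i^t=\langle x_i^t,\theta^*\rangle+\eta_i^t$. We assume $\|\theta^*\|\le\sqrt d$ and that all mean rewards lie in $[-1,1]$.

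Given all earlier pairs, the pairs $(\mathcal D_i^t,\eta_i^t)_{i\in[N]}$ are i.i.d. from an unknown distribution that may depend on $t$ and on those earlier pairs. Under this distribution the noise is centered, $1$-subGaussian and independent of the decision set. Pairs are drawn for attacked agents too. Let $\omega$ consist of all pairs and the agents' private coins.

There are $K=T/L$ episodes $\mathcal T_1,\dots,\mathcal T_K$ of $L$ steps each. The controller sends messages before each episode and receives reports after it. Let $\Pi$ be everything it sends. An algorithm is *controller-driven* if each action is a function of the current decision set and the controller's messages so far. All three algorithms of Jadbabaie et al. are of this kind.

**Byzantine attacks.** An attack knows the instance, the data generated so far and the controller's past messages. It does not know future data or the controller's private coins. It adaptively chooses whom to attack at each step, touching at most $f$ agents in total, and it may replace the reports of those agents arbitrarily. With $\mathcal N_0^t$ the agents not attacked at step $t$, the robust regret is

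$$R_T=\sum_{t=1}^T\sum_{i\in\mathcal N_0^t}\Big(\max_{x\in\mathcal D_i^t}\langle x,\theta^*\rangle-\langle x_i^t,\theta^*\rangle\Big).$$

**Definition 1 (Covert capacity).** Give the attack a secret $S$, independent of $\omega$ and of the controller's coins. The covert capacity of an algorithm is

$$\mathrm{Cap}_f=\sup I(S;\Pi,\omega),$$

where the supremum is over instances, distributions of $S$, and attacks.

The listener thus knows the instance and all clean data. By Fano's inequality, it recovers a uniform $n$-bit key with probability at most $(\mathrm{Cap}_f+\log2)/(n\log2)$.

Privacy for single messages gives no horizon-independent bound on this quantity. For example, suppose the controller appends to each broadcast a randomized response, with parameter $\epsilon\le1$, on one bit of agent 1's latest report. This adds only $\epsilon$ to the privacy parameter, but it opens a channel of $\Omega(\epsilon^2K)$ nats.

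### 2.2 Robust aggregation

We need an aggregator whose *total* displacement under attack is small. At stage $k$, agent $i$ supplies a Euclidean vector $z_i^k$. Write $z_i^{\le k}$ for the concatenation of its vectors so far. Call a family $(v_i)_{i\in A}$ *stable about $m$* if

$$\Big\|\sum_{i\in J}(v_i-m)\Big\|\le\iota^3\sqrt{|J|(|J|+d)}\qquad\text{for all }J\subseteq A.$$

Let $\Gamma=3\iota^3\sqrt{C_\alpha(f+d)}$. The oracle `Filter` keeps an active set, initially $[N]$, and makes all choices by a fixed rule. Stage $k$ has three steps.

1. Find $m$ about which some $N-f$ of the vectors $z_i^{\le k}$ are stable. If there is none, take $m=0$.
2. Call $J$ *heavy* if $|J|\le f$ and $\|\sum_{i\in J}(z_i^{\le k}-m)\|>4\Gamma\sqrt{|J|}$. While the active set contains a heavy set, permanently delete an inclusion-minimal one.
3. Return the mean $\hat z^k$ of the $z_i^k$ over the active set, or $0$ if it is empty.

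**Lemma 1.** *Suppose $(y_i^{\le k})_{i\in[N]}$ is stable about some $\mu^{\le k}$, and $z_i^{\le k}=y_i^{\le k}$ for all but at most $f$ agents. With $\bar y^j=N^{-1}\sum_iy_i^j$,*

$$\sum_{j\le k}\|\hat z^j-\bar y^j\|^2\le\rho^2,\qquad\text{where }\rho=\frac{\iota^4\sqrt{C_\alpha f(f+d)}}{N}.$$

The proof is in Appendix A.

## 3 The `Confined-UCB` algorithm and its robust regret bound

We may assume $1/(N^2T)\le b\le d$. For larger $b$ we run the algorithm with $b=d$. For smaller $b$, a silent controller already satisfies Theorem 2. Set

$$\sigma=\rho/\sqrt b,\qquad \varepsilon=\iota^3\sqrt{d/N}+2\iota\sigma\sqrt d,\qquad\beta=\iota\varepsilon,\qquad\kappa^{-1}=16(\iota^2+L+\beta^2).$$

Let $2^v$ be the largest power of two dividing $k$, and let $\mathcal I_k$ consist of the steps in episodes $k-2^v+1,\dots,k$. The binary expansion of $k$ gives a set $\mathcal B(k)\subseteq[k]$ of at most $h$ indices whose intervals $\mathcal I_j$ partition $[kL]$. Let $\mathrm{clip}$ be projection onto the Frobenius ball of radius $e^{\iota/8}$, and let $\mathrm{sym}(Z)=(Z+Z^\top)/2$.

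**Algorithm 1 (`Confined-UCB`).** Start with $\Lambda_1=I/N$ and $\theta_1=0$. For $k=1,\dots,K$:

1. The controller broadcasts $(\theta_k,\Lambda_k)$.
2. For $t\in\mathcal T_k$, agent $i$ computes the following and plays $x_i^t$:
$$x_i^t=\arg\max_{x\in\mathcal D_i^t}\ \langle x,\theta_k\rangle+\beta\|x\|_{\Lambda_k^{-1}},\qquad w_i^t=\min\big\{1,\ \kappa/\|x_i^t\|^2_{\Lambda_k^{-1}}\big\}.$$
3. Agent $i$ reports $\sum_{t\in\mathcal T_k}w_i^tx_i^t(x_i^t)^\top$ and $\sum_{t\in\mathcal T_k}w_i^tx_i^tr_i^t$. Malformed reports count as zero.
4. The controller adds up agent $i$'s reports over $\mathcal I_k$ to obtain $(U_i,u_i)$, and forms
$$z_i^k=\Lambda_k^{-1/2}\big[\kappa^{-1/2}U_i\Lambda_k^{-1/2},\ \ u_i-U_i\theta_k\big]\in\mathbb R^{d\times(d+1)}.$$
5. It obtains $\hat z^k$ from `Filter`, draws a standard Gaussian matrix $W^k$, and sets $\tilde z^k=\mathrm{clip}(\hat z^k)+\sigma W^k$.
6. Writing $\tilde z^k=[Z_1,Z_2]$ with $Z_2$ the last column, it sets
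$$\tilde U^k=\sqrt\kappa\,\Lambda_k^{1/2}\mathrm{sym}(Z_1)\Lambda_k^{1/2},\qquad\tilde u^k=\Lambda_k^{1/2}Z_2+\tilde U^k\theta_k,$$
$$\Lambda_{k+1}=I/N+\sum_{j\in\mathcal B(k)}\tilde U^j,\qquad\theta_{k+1}=\Lambda_{k+1}^{-1}\sum_{j\in\mathcal B(k)}\tilde u^j.$$
If $\Lambda_{k+1}$ is not positive definite, it keeps the previous pair.

**Theorem 2 (Capacity and robust regret of `Confined-UCB`).** *For every $b>0$, the algorithm satisfies $\mathrm{Cap}_f\le b$. For every instance and attack,*

$$\mathbb E R_T=\tilde O\left(\min\left\{NT,\ NdL+d\sqrt{NT}+d\sqrt{\frac{C_\alpha f(f+d)T}{\min\{b,d\}}}\right\}\right).$$

The delay term is dominated when $L\le\sqrt{T/N}$. In that case the algorithm matches the regret $\tilde O(d\sqrt{NT})$ of fully pooled clean data as soon as $\min\{b,d\}\ge C_\alpha f(f+d)/N$. Coalitions with $f\ll\min\{\sqrt N,N/d\}$ can therefore be held to a vanishing number of bits at only a logarithmic cost.

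**Comparison to previous works.** Take $\alpha$ bounded below $1/2$. With $\sqrt T$ communication rounds, as in Jadbabaie et al., and $b=1$, our regret is $\tilde O(dN\sqrt T+d^{3/2}\sqrt{fT})$. Theirs is $\tilde O(d^{3/2}NT^{3/4})$. The confidentiality guarantees differ: theirs holds for worst-case data and covers one message, while ours averages over the clean data and covers everything a coalition sends. Their algorithm is efficient, whereas `Filter` takes time exponential in $N$.

The standard way to limit a fixed coalition to $b$ nats is agent-level $(b/f^2)$-concentrated differential privacy together with group privacy (Bun and Steinke, 2016). For controller-driven algorithms, Step 2 of Appendix B.4, applied to single agents, shows that this route costs $\tilde\Omega(\min\{NT,fd^{3/2}\sqrt{T/b}\})$. For $b\le d$, our capacity term is smaller by a factor of order $\sqrt{\min\{f,d\}}$.

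## 4 Proof of the regret bound

In this section $x_i^t,w_i^t,r_i^t$ denote the values prescribed by the actual broadcasts and by $\omega$, whether or not agent $i$ is attacked. Let $y_i^k$ be the matrix of step 4 computed from these values. Then $z_i^k=y_i^k$ for agents that have never been attacked.

Let $\mathcal F_{t-1}$ be the history just before the pairs of step $t$ are drawn. Define

$$\Sigma_t=\mathbb E\big[w_i^tx_i^t(x_i^t)^\top\mid\mathcal F_{t-1}\big],\qquad G_t=I/N+\sum_{s\le t}\Sigma_s,\qquad\Sigma^k=\sum_{t\in\mathcal I_k}\Sigma_t.$$

These do not depend on $i$, by the i.i.d. assumption. The common center of the $y_i^k$ is

$$\mu^k=\Lambda_k^{-1/2}\big[\kappa^{-1/2}\Sigma^k\Lambda_k^{-1/2},\ \ \Sigma^k(\theta^*-\theta_k)\big].$$

Call episode $k$ *good* if

$$\tfrac12G_{(k-1)L}\preceq\Lambda_k\preceq2G_{(k-1)L}\qquad\text{and}\qquad\|\theta_k-\theta^*\|_{\Lambda_k}\le\beta.$$

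For the analysis, we replace the weights by zero from the first episode that is not good. This change is predictable, and Lemma 4 shows that with high probability it never happens. Before it happens we have $\Sigma_t\preceq\kappa\Lambda_k$ for $t\in\mathcal T_k$, and hence

$$\tfrac12\Lambda_k\preceq G_{t-1}\preceq G_t\preceq3\Lambda_k.\tag{1}$$

We also always have $\log(\det G_T/\det G_0)\le d\iota$.

**Lemma 3 (Stability).** *There is an event $\mathcal E$ of probability at least $1-e^{-\iota}$ on which the following holds whenever episodes $1,\dots,k$ are good. The family $(y_i^{\le k})_{i\in[N]}$ is stable about $\mu^{\le k}$, and*

$$\|\bar y^k-\mu^k\|\le\iota^3\sqrt{d/N},\qquad\|W^k\|_2\le\iota\sqrt d.$$

The vectors $y_i^{\le K}$ have $Kd(d+1)$ coordinates, yet they are as stable as Gaussian vectors in dimension $d$. The reason is that each new fluctuation also enlarges $G_t$, which shrinks earlier fluctuations in the same directions.

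**Lemma 4 (Approximation error).** *On $\mathcal E$, every episode is good.*

Both lemmas are proved in Appendix B.

### 4.1 Bounding the regret

For $t\in\mathcal T_k$, let $\ell_i^t=w_i^t\|x_i^t\|^2_{\Lambda_k^{-1}}$. On $\mathcal E$, optimism bounds the regret of $x_i^t$ by $\min\{2,2\beta\|x_i^t\|_{\Lambda_k^{-1}}\}$. If $w_i^t=1$, this is at most $2\beta\sqrt{\ell_i^t}$. Otherwise $\ell_i^t=\kappa$, and it is at most $2\ell_i^t/\kappa$.

By (1) and the inequality $\mathrm{tr}(G_t^{-1}\Sigma_t)\le\log(\det G_t/\det G_{t-1})$,

$$\mathbb E\sum_{i,t}\ell_i^t\le3N\,\mathbb E\sum_t\mathrm{tr}(G_t^{-1}\Sigma_t)\le3Nd\iota.$$

The robust regret is at most the regret of all prescribed actions. Cauchy–Schwarz therefore gives

$$\mathbb ER_T\le2\beta N\sqrt{3dT\iota}+96Nd\iota(\iota^2+L+\beta^2)+1.$$

If $d\beta^2\le T$, then $Nd\beta^2\le\beta N\sqrt{dT}$. Otherwise $R_T\le2NT\le2\beta N\sqrt{dT}$. In both cases $\mathbb ER_T=\tilde O(NdL+\beta N\sqrt{dT})$. Substituting $\beta$ and using $R_T\le 2NT$ proves the regret bound of Theorem 2. ∎

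## 5 Covert capacity guarantees

Consider a reference process that uses $\bar y^k$, computed with unmodified weights, in place of $\hat z^k$. The matrix $\bar y^k$ depends only on the clean data so far and on $\tilde z^1,\dots,\tilde z^{k-1}$. So the law $Q$ of $(\omega,\tilde z^1,\dots,\tilde z^K)$ in this process depends on neither the secret nor the attack.

Include the attack's coins in $S$, which can only increase the mutual information. Let $P_S$ be the actual law of the same variables given $S$. Generate them in time order. The data have the same conditional laws under $P_S$ and $Q$, and each $\tilde z^k$ is conditionally Gaussian with covariance $\sigma^2I$ under both. Since $\Pi$ is a function of the $\tilde z^k$, the chain rule gives

$$I(S;\Pi,\omega)\le\mathbb E\,\mathrm{KL}(P_S\|Q)=\frac1{2\sigma^2}\,\mathbb E\sum_k\|\mathrm{clip}(\hat z^k)-\mathrm{clip}(\bar y^k)\|^2.$$

Projection is nonexpansive, so Lemmas 1, 3 and 4 bound the sum by $\rho^2$ on $\mathcal E$. Off $\mathcal E$ it is at most $4Ke^{\iota/4}$. Since $4Ke^{-3\iota/4}\le N^{-2}\le\rho^2$, we obtain $I(S;\Pi,\omega)\le\rho^2/\sigma^2=b$. This completes the proof of Theorem 2. ∎

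## 6 Matching lower bounds

**Theorem 5 (Controller-driven algorithms).** *Every controller-driven algorithm with $\mathrm{Cap}_f\le b$ has, for some instance and attack,*

$$\mathbb ER_T=\tilde\Omega\left(\min\left\{NT,\ NdL+d\sqrt{NT}+d\sqrt{\frac{f(f+d)T}{\min\{b,d\}}}\right\}\right).$$

**Theorem 6 (Arbitrary algorithms).** *Let $f\ge\iota$. Every algorithm with $\mathrm{Cap}_f\le b$, including those whose agents use their own past rewards, has, for some instance and attack,*

$$\mathbb ER_T=\tilde\Omega\left(\min\left\{NT,\ Nd\sqrt T,\ d\sqrt{NT}+fd\sqrt{\frac{T}{\min\{b,d\}}}\right\}\right).$$

*If $b\le d/100$, both theorems hold for a run with no attack.*

The proofs are in Appendix B. The two parts of $f(f+d)$ come from two ways of signaling. For the part $fd$, the attacked agents use the secret as their reward noise. For the part $f^2$, they make the whole population look like an honest one with a slightly shifted parameter, and the shift carries the secret. The first attack is statistically invisible to the controller, and the second is nearly so.

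For constant $\alpha$, $N\ge d$, $1\le b\le d$ and $T$ large enough, with $f\ge\iota$, the optimal regret per agent is thus $\tilde\Theta(d\sqrt{T/b})$ over all algorithms. A reliable agent learning alone attains $\tilde O(d\sqrt T)$. The benefit of federation is therefore the square root of the covert capacity, up to logarithmic factors.

## 7 Conclusion

We determined the regret needed to limit what Byzantine agents can transmit through the controller of a federated linear bandit. A capacity of $d$ nats for the whole run always suffices for the optimal rate, and below that level the cost scales as $b^{-1/2}$.

Two questions remain open. We do not know whether the full trade-off is attainable in polynomial time. For $f<d$, the term $d^{3/2}\sqrt{fT/b}$ is proved necessary only for controller-driven algorithms.

## Appendix A Auxiliary lemmas

The first lemma is the Rademacher–Menshov dyadic argument.

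**Lemma 7.** *Let $J_1,\dots,J_k\subseteq[N]$ be totally ordered by inclusion, each of size at most $n\le N$. Suppose that $\sum_{j:J\subseteq J_j}\|\sum_{i\in J}v_i^j\|^2\le\gamma^2|J|$ for every $J$. Then $\sum_j\|\sum_{i\in J_j}v_i^j\|^2\le h^2\gamma^2n$.*

*Proof.* Order the largest set so that every $J_j$ is an initial segment. Each segment is a disjoint union of at most $h$ dyadic blocks. Apply Cauchy–Schwarz to each decomposition, then apply the hypothesis to each block. The sizes of all blocks sum to at most $hn$. ∎

**Proof of Lemma 1.** Let $B$ be the set of exceptional agents, and fix a stage $j\le k$.

*The center is accurate.* The agents outside $B$ are stable about $\mu^{\le j}$, so step 1 succeeds. At least $N-2f$ agents form a family that is stable about both $m$ and $\mu^{\le j}$. Hence $\|m-\mu^{\le j}\|\le2\iota^3\sqrt{1+d/(N-2f)}$. Since $f/(N-2f)\le C_\alpha$,

$$|J|\,\|m-\mu^{\le j}\|\le\tfrac23\Gamma\sqrt{|J|}\qquad\text{for }|J|\le f.\tag{2}$$

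If such a $J$ is disjoint from $B$, stability then gives $\|\sum_{i\in J}(z_i^{\le j}-m)\|\le\Gamma\sqrt{|J|}$.

*Few agents are deleted.* Let $J$ be a minimal heavy set. Either $J\subseteq B$, or $J\cap B$ is a proper subset of $J$ and is not heavy. In the second case $4\sqrt{|J|}<4\sqrt{|J\cap B|}+\sqrt{|J|}$. So in both cases $|J\cap B|>9|J|/16$.

At most $7f/9$ agents outside $B$ are therefore ever deleted. The active set $A_j$ after stage $j$ satisfies $|A_j^c\cup B|\le16f/9$ and $|A_j|\ge N/9$.

*The total error is small.* We have the identity

$$|A_j|(\hat z^j-\bar y^j)=\sum_{i\in A_j\cap B}(z_i^j-\mu^j)-\sum_{i\in A_j^c\cup B}(y_i^j-\mu^j)+|A_j^c|(\bar y^j-\mu^j).$$

We bound each term in $\ell_2$ norm over $j\le k$.

- A set $J\subseteq B$ is not heavy at the last stage $j\le k$ with $J\subseteq A_j$. By (2), Lemma 7 applies to the first term with $\gamma=5\Gamma$ and $n=f$.
- By stability, Lemma 7 applies to the second term with $\gamma=\Gamma$ and $n=2f$.
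- By stability with $J=[N]$, the third term has norm at most $2f\iota^3\sqrt{1+d/N}\le\Gamma\sqrt f$.

The three bounds sum to at most $8h\Gamma\sqrt f$. The total error is thus at most $72h\Gamma\sqrt f/N\le\rho$. ∎

We also need two standard information inequalities.

**Lemma 8.** *Let $S$ be a standard Gaussian vector, let $I(S;O)\le b$, and let $v$ be a function of $O$.*

*(a) $\mathbb E\langle v,S\rangle\le\sqrt{2b\,\mathbb E\|v\|^2}$.*

*(b) If $\|v\|\le1$ and $\psi$ is odd and $1$-Lipschitz, then $\mathbb E\psi(\langle v,S\rangle)\le\sqrt{2b}$.*

*Proof.* For fixed $v$ and any odd $1$-Lipschitz $\psi$, Gaussian concentration gives $\log\mathbb Ee^{\lambda\psi(\langle v,S\rangle)}\le\lambda^2\|v\|^2/2$. Apply the Donsker–Varadhan inequality conditionally on $O$ and average. This gives $\lambda\,\mathbb E\psi(\langle v,S\rangle)\le b+\lambda^2\mathbb E\|v\|^2/2$. Optimizing over $\lambda>0$ proves both parts. ∎

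## Appendix B Proofs of the regret bounds

### B.1 Proof of Lemma 3

For $G\succ0$, let $\hat G=\mathrm{diag}(G,1)$. For $M\in\mathbb R^{d\times(d+1)}$, let $|M|_G=\|G^{-1/2}M\hat G^{-1/2}\|$, with inner product $\langle\cdot,\cdot\rangle_G$. Dropping the indices $i,t$ on $w,x,\eta$, set

$$\Xi_i^t=\big[\kappa^{-1/2}(wxx^\top-\Sigma_t),\ \ wx\eta\big],\qquad M_J^k=\sum_{i\in J}\sum_{t\in\mathcal I_k}\Xi_i^t.$$

We show that, with probability at least $1-e^{-\iota}/2$,

$$\sum_k|M_J^k|^2_{G_{kL}}\le\iota^5|J|(|J|+d)\ \text{ for all }J,\qquad\sum_k|M_{[N]}^k|^2_{G_{kL}}\le\iota^5Nd.\tag{3}$$

**Truncation.** Put $\bar\eta=\eta\mathbf 1\{|\eta|\le\iota\}$, and define

$$a=\sqrt w\,x,\qquad c=\sqrt w\,(\kappa^{-1/2}x,\bar\eta),\qquad\bar\Xi=ac^\top-\mathbb E[ac^\top\mid\mathcal F_{t-1}].$$

By (1), every $G\succeq G_{t-1}$ satisfies $\|a\|^2_{G^{-1}}\le2\kappa$ and $\|c\|^2_{\hat G^{-1}}\le2\iota^2$. Thus $|\bar\Xi|_G\le4\iota\sqrt\kappa\le1$. We first work with $\bar\Xi$ in place of $\Xi$.

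**A supermartingale.** Fix a set $J$ of size $n\ge1$, a level $v$, and a number $r$ with $\min\{n,d\}\le r\le n$. Partition time into consecutive intervals of length $2^vL$.

Within step $t$, reveal the pairs of the agents in $J$ one at a time. Each revelation changes the current matrix $G$, initially $G_0$, to $G'=G+\Sigma_t/n$. It also adds one $\bar\Xi$ to the running sum $M$ of the current interval. Let $Y$ be $|M|_G^2$ plus the final values of this quantity on all completed intervals. Stop when $Y$ exceeds $\iota^4r(n+d)$.

Consider one revelation before stopping, and condition on everything preceding it. Set

$$H=M\hat G'^{-1}M^\top,\qquad q=\mathrm{tr}(G'^{-1}\Sigma_tG'^{-1}H).$$

Since $(I-A)^{-1}\succeq I+A$ for $0\preceq A\prec I$, we have $G^{-1}\succeq G'^{-1}+G'^{-1}\Sigma_tG'^{-1}/n$. Together with $\hat G^{-1}\succeq\hat G'^{-1}$, this gives $|M|^2_{G'}\le|M|^2_G-q/n$. The increment of $Y$ is therefore at most $X-q/n$, where

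$$X=2\langle M,\bar\Xi\rangle_{G'}+|\bar\Xi|^2_{G'}.$$

The mean of $X$ satisfies

$$s:=\mathbb EX=\mathbb E|\bar\Xi|_{G'}^2\le2\iota^2\,\mathrm{tr}(G'^{-1}\Sigma_t)\le2\iota^2n\log\frac{\det G'}{\det G}.$$

By Cauchy–Schwarz, $\langle M,ac^\top\rangle_{G'}^2\le2\iota^2a^\top G'^{-1}HG'^{-1}a$, and the right side has mean $2\iota^2q$. Hence $\mathbb EX^2\le16\iota^2q+2s$.

Take $\nu=1/(32\iota^2(n+d))$. Before stopping, $|M|_{G'}\le\iota^2(n+d)$, so $|\nu X|\le1$. Using $e^u\le1+u+u^2$ on $[-1,1]$,

$$\mathbb Ee^{\nu X}\le\exp(\nu s+16\nu^2\iota^2q+2\nu^2s)\le\exp(2\nu s+\nu q/n).$$

The term $\nu q/n$ is cancelled by the shrinkage of the norm. So the stopped process $\exp\big(\nu Y-4\nu\iota^2n\log(\det G/\det G_0)\big)$ is a supermartingale starting at $1$. The subtracted term is at most $\iota nd/(8(n+d))\le\iota r/8$. The probability of stopping is therefore at most $\exp(-\iota^2r/32+\iota r/8)\le e^{-3\iota r}$.

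**Union bound.** Apply this with $r=|J|$ for every $J$, and also with $r=\min\{N,d\}$ for $J=[N]$. There are at most $N^n$ sets of size $n$ and at most $h$ levels. Each $\mathcal I_k$ is an interval of one level. Since $\min\{N,d\}(N+d)\le2Nd$, summing over levels proves (3) for $\bar\Xi$ with the right sides divided by $5$, except with probability $e^{-2\iota}$.

No noise is truncated, except with probability $2NTe^{-\iota^2/2}$. In that case $|\Xi_i^t-\bar\Xi_i^t|_G\le|\mathbb E[\bar\eta\mid\mathcal F_{t-1}]|\le2e^{-\iota^2/4}$ for $G\succeq G_{t-1}$. This changes the square root of each sum in (3) by at most $1$, so (3) follows.

**Changing the norm.** Suppose episodes $1,\dots,k$ are good, and write $M_J^k=[M_1,M_2]$. Then

$$\sum_{i\in J}(y_i^k-\mu^k)=\Lambda_k^{-1/2}\big[M_1\Lambda_k^{-1/2},\ \ M_2+\sqrt\kappa\,M_1(\theta^*-\theta_k)\big].$$

We have $\Lambda_k^{-1}\preceq3G_{kL}^{-1}$ and $\sqrt\kappa\,\beta\le1$, so this matrix has norm at most $10|M_J^k|_{G_{kL}}$. The same holds for earlier episodes. Now (3) gives the first two claims of the lemma.

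The last claim follows from the standard bound $\Pr(\|W^k\|_2>\sqrt d+\sqrt{d+1}+u)\le e^{-u^2/2}$ and a union bound over $k$. ∎

### B.2 Proof of Lemma 4

Episode 1 is good because $\Lambda_1=G_0$ and $\|\theta^*\|_{\Lambda_1}\le\sqrt{d/N}$. Suppose episodes $1,\dots,k$ are good, and let $j\le k$.

Lemmas 1 and 3 give $\|\hat z^j-\mu^j\|\le\rho+\iota^3\sqrt{d/N}$. By (1), $\|\mu^j\|\le3\sqrt{d/\kappa}+3\beta$. Both bounds are at most a fixed polynomial in $d,N,T,\iota$, so clipping is inactive. Since $\rho\le\sigma\sqrt d$, the error $[E_1,E_2]=\tilde z^j-\mu^j$ has spectral norm at most $\varepsilon$. Step 6 gives

$$\tilde U^j-\Sigma^j=\sqrt\kappa\,\Lambda_j^{1/2}\mathrm{sym}(E_1)\Lambda_j^{1/2},$$

$$\tilde u^j-\tilde U^j\theta^*=\Lambda_j^{1/2}E_2-(\tilde U^j-\Sigma^j)(\theta^*-\theta_j).$$

Sum the first identity over $j\in\mathcal B(k)$ and use $\Lambda_j\preceq2G_{kL}$. This yields

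$$\pm(\Lambda_{k+1}-G_{kL})\preceq2h\varepsilon\sqrt\kappa\,G_{kL}\preceq\tfrac12G_{kL},$$

which is the first condition for episode $k+1$. It also implies $\Lambda_j\preceq4\Lambda_{k+1}$.

The second identity gives $\|\tilde u^j-\tilde U^j\theta^*\|_{\Lambda_j^{-1}}\le\varepsilon+\sqrt\kappa\,\varepsilon\beta\le2\varepsilon$. Finally,

$$\Lambda_{k+1}(\theta_{k+1}-\theta^*)=\sum_{j\in\mathcal B(k)}(\tilde u^j-\tilde U^j\theta^*)-\theta^*/N.$$

Hence $\|\theta_{k+1}-\theta^*\|_{\Lambda_{k+1}}\le4h\varepsilon+\sqrt{2d/N}\le\beta$. ∎

### B.3 Imitating another parameter

From now on, unless stated otherwise, every decision set is the unit ball and the noise is $N(0,1)$. A parameter $\theta$ is admissible if $\|\theta\|\le1$. Runs are defined for all $\theta$, but we invoke regret and capacity guarantees only for admissible ones. In our attacks, an attacked agent runs its usual program on fabricated rewards, so its actions remain defined.

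**Lemma 9.** *Let $f\ge\iota$, $p=\alpha/\iota^2$ and $0<\tau\le\tau_0:=p/(\iota^2\sqrt T)$. Let $\theta'$ be any random vector, let $\zeta\sim N(0,\tau^2I)$ be independent of it, and put $\theta=\theta'-\zeta$. For every algorithm there is an attack on the instance $\theta$, given $\theta'$, with two properties.*

1. *Given $(\theta,\theta')$, each agent is attacked with probability at most $p$.*
2. *The joint law of $\theta'$, $\zeta$ and all actions is within total variation $e^{-\iota}$ of their law in an unattacked run with parameter $\theta'$.*

*Proof.* Fix $\theta$ and $\theta'$. Realize each reward as the increment over $[t-1,t]$ of a Brownian path with drift $\langle x_i^t,\theta\rangle$. Let $P_\theta$ be the law of all paths and coins in an unattacked run.

By Girsanov's formula, $dP_{\theta'}/dP_\theta=\prod_iZ_i(T)$, where $Z_i$ is the continuous likelihood-ratio martingale of agent $i$. Let $\tilde Z_i$ be $Z_i$ stopped on first reaching $1-p$. Then $H_i=(\tilde Z_i-1+p)/p$ is a nonnegative $P_\theta$-martingale starting at $1$.

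Mark each agent independently with probability $p$. At step $t$, a marked agent fabricates its path segment with conditional density $H_i(t)/H_i(t-1)$ relative to the honest law. This uses only the past and the current action. Averaged over the marks, the run has density

$$\prod_i\big(1-p+pH_i(T)\big)=\prod_i\tilde Z_i(T)$$

with respect to $P_\theta$. This equals the density of $P_{\theta'}$ unless some $Z_i$ is stopped. The total variation distance is therefore at most the $P_{\theta'}$-probability of stopping.

Now average over $\theta'$ and $\zeta$. In the unattacked run with parameter $\theta'$, the actions are independent of $\zeta$. Except with probability $2NTe^{-\iota^2/2}$, we thus have $|\langle x_i^t,\zeta\rangle|\le\iota\tau$ for all $i,t$.

In that run, $\log Z_i=M_i+\langle M_i\rangle/2$ for a continuous martingale $M_i$ with $\langle M_i\rangle_T=\sum_t\langle x_i^t,\zeta\rangle^2$. On the event just described, this quadratic variation is at most $p^2/\iota^2$. Stopping requires $M_i\le-p$ at some time. The exponential martingale inequality gives

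$$\Pr\big(\inf M_i\le-p,\ \langle M_i\rangle_T\le p^2/\iota^2\big)\le e^{-\iota^2/2}.$$

Finally, the attack does nothing if more than $f$ agents are marked. This has probability at most $(eNp/f)^f\le e^{-2\iota}$. Summing these errors over all agents gives at most $e^{-\iota}$. ∎

### B.4 Proofs of Theorems 5 and 6

Let $R$ be the algorithm's worst-case expected regret with no attack. The first step alone shows that $R>0$. If $R>NT/(4\iota)$, both theorems hold. Otherwise set

$$\Delta=\frac{4R}{NT\sqrt d}\le\frac1{\iota\sqrt d}.$$

A centered Gaussian vector with covariance at most $2\Delta^2I$ is inadmissible with probability at most $e^{-4\iota}$.

Draw $\theta\sim N(0,\Delta^2I)$ and run the algorithm with no attack. Let $\bar x_i=T^{-1}\sum_tx_i^t$ and $\bar x=N^{-1}\sum_i\bar x_i$. The regret is $NT(\|\theta\|-\langle\bar x,\theta\rangle)$, and $\mathbb E\|\theta\|\ge\Delta\sqrt{2d/\pi}$. Therefore

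$$\mathbb E\langle\bar x,\theta\rangle\ge\Delta\sqrt d\,\big(\sqrt{2/\pi}-\tfrac14-2e^{-2\iota}\big)\ge\tfrac12\Delta\sqrt d.\tag{4}$$

Put $V=\sum_{i,t}x_i^t(x_i^t)^\top$ and $\xi=\sum_{i,t}x_i^t\eta_i^t$. Given all actions, rewards and coins, $\theta$ is Gaussian with precision $A=V+\Delta^{-2}I$. Its conditional mean $m$ satisfies

$$A(m-\theta)=\xi-\theta/\Delta^2.\tag{5}$$

**Step 1: sampling and delay.** We have $\mathbb E\|m\|^2=d\Delta^2-\mathbb E\,\mathrm{tr}A^{-1}\le\Delta^4NT$. Also $\mathbb E\langle\bar x,\theta\rangle=\mathbb E\langle\bar x,m\rangle\le\mathbb E\|m\|$. With (4), this gives $R\ge d\sqrt{NT}/8$ for every algorithm.

For the delay term, use a separate instance. Draw $\theta^*$ uniformly from $\{\pm1\}^d$, and offer $\{\pm e_k\}$ throughout episode $k\le\min\{K,d\}$. The actions of a controller-driven algorithm in episode $k$ are independent of $\theta_k^*$. Hence $R\ge N\min\{T,dL\}$.

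**Step 2: the secret as noise.** Let the algorithm be controller-driven, so that all actions are functions of $\Pi$.

Let $P$ project onto the eigenspaces of $V$ with eigenvalues at most $16NT/d$. Since $\mathrm{tr}V\le NT$, we have $\mathrm{tr}P\ge15d/16$. Define

$$g=\theta/\Delta,\qquad a=\sqrt d\,\bar x/2,\qquad\phi=\Delta P(a-g).$$

Then $\|a\|^2\le d/4$, and (4) says that $\mathbb E\langle a,g\rangle\ge d/4$.

The posterior covariance is $A^{-1}$, so $\mathbb E\langle\phi,A(m-\theta)\rangle=\mathbb E\,\mathrm{tr}P$. By (5), $\mathbb E\langle\phi,\xi\rangle=\mathbb E[\mathrm{tr}P+\langle P(a-g),g\rangle]$. With $P^\perp=I-P$,

$$\langle P(a-g),g\rangle=\langle a,g\rangle-\|g\|^2+\|P^\perp g\|^2-\langle a,P^\perp g\rangle\ge\langle a,g\rangle-\|g\|^2-\tfrac14\|a\|^2.$$

It follows that

$$\mathbb E\langle\phi,\xi\rangle\ge\tfrac{15}{16}d+\tfrac14d-d-\tfrac1{16}d=\tfrac18d.\tag{6}$$

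Fix an admissible $\theta$ and a set $J$ of at most $f$ agents. Consider the attack whose secret is a standard Gaussian array, which the agents in $J$ use in place of their noise. Under it, $(S,\Pi)$ has the same law as $((\eta_i^t)_{i\in J,t},\Pi)$ in the unattacked run. The latter pair therefore has mutual information at most $b$. For fixed $\theta$, the vector $\phi$ is a function of $\Pi$, so Lemma 8(a) gives

$$\mathbb E_\theta\sum_{i\in J,\,t}\langle\phi,x_i^t\rangle\eta_i^t\le\Big(2b\,\mathbb E_\theta\sum_{i\in J,\,t}\langle\phi,x_i^t\rangle^2\Big)^{1/2}.$$

Sum this over a partition of the agents into at most $2N/f$ such sets, and average over $\theta$. Inadmissible parameters contribute at most $1/16$ to (6), by Cauchy–Schwarz with $\mathbb E\|\xi\|^2\le NT$ and $\|\phi\|\le1+\|\theta\|$.

Since $\mathbb E\|a-g\|^2\le d$, the choice of $P$ gives $\mathbb E\,\phi^\top V\phi\le16NT\Delta^2$. Thus

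$$\frac d{16}\le\sqrt{\frac{4Nb}f\,\mathbb E\,\phi^\top V\phi}\le8N\Delta\sqrt{\frac{Tb}f},\qquad\text{so}\qquad R\ge\frac{d^{3/2}}{512}\sqrt{\frac{fT}b}.$$

**Step 3: the secret as a parameter shift.** Let $f\ge\iota$ and $b\le d/100$. Put $\chi=0$ if the algorithm is controller-driven, and $\chi=1$ otherwise. Fix an agent $i$ for which (4) holds with $\bar x_i$ in place of $\bar x$.

Apply Lemma 9 with $\theta'\sim N(0,\Delta^2I)$ and $\tau=\min\{\Delta,\tau_0\}$. Define

$$\gamma=\frac\tau{\sqrt{\Delta^2+\tau^2}},\qquad S=\gamma\frac{\theta'}\Delta+\sqrt{1-\gamma^2}\,\frac\zeta\tau.$$

The vector $S$ is standard Gaussian. It is uncorrelated with the true parameter $\theta=\theta'-\zeta$, and hence independent of it. Moreover, $(\theta,S)$ determines $\theta'$. For each fixed $\theta$, Lemma 9 therefore provides a valid attack with secret $S$.

Let $\psi$ truncate to $[-D,D]$, where $D=\iota(1+\gamma\sqrt d)$. In the unattacked run with parameter $\theta'$, the vector $\zeta$ is independent of $\bar x_i$. So (4) gives $\mathbb E\langle\bar x_i,S\rangle\ge\gamma\sqrt d/2$. Gaussian tail bounds for $\|\theta'\|/\Delta$ and $\langle\bar x_i,\zeta\rangle/\tau$ give $\Pr(|\langle\bar x_i,S\rangle|>D)\le e^{-4\iota}$. By Lemma 9, the attacked run then satisfies

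$$\mathbb E\psi(\langle\bar x_i,S\rangle)\ge\tfrac12\gamma\sqrt d-\sqrt d\,e^{-2\iota}-2De^{-\iota}.$$

Let $v$ be the average action that agent $i$ would take on its true data, given the messages $\Pi$. For fixed $\theta$, this is a function of $(\Pi,\omega)$. It equals $\bar x_i$ unless agent $i$ is attacked, and it always equals $\bar x_i$ if $\chi=0$.

Lemma 8(b), applied to each admissible $\theta$, gives $\mathbb E\psi(\langle v,S\rangle)\le\sqrt{2b}+De^{-4\iota}$. Combining the two estimates,

$$\tfrac12\gamma\sqrt d\le\sqrt{2b}+2\chi Dp+e^{-\iota/2}.$$

Here $\gamma\ge\min\{1,\tau_0\}/\sqrt2\ge e^{-\iota/4}$, and $2Dp=(2\alpha/\iota)(1+\gamma\sqrt d)$. Absorbing the small terms yields

$$\tfrac13\gamma\sqrt d\le\sqrt{2b}+2\chi\alpha/\iota.$$

Since $b\le d/100$, this forces $\gamma<1/\sqrt2$, and so $\tau=\tau_0<\Delta$. Then $\Delta\ge\tau_0/(\sqrt2\gamma)$, which gives

$$R\ge\frac{fd\sqrt T}{24\,\iota^4(\sqrt b+\chi\alpha)}.$$

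**Step 4: large capacity.** Let $f\ge\iota$. Apply Lemma 9 with $\theta'=0$ and $\tau=\min\{\tau_0,1/(\iota\sqrt d)\}$. In the imitated run, the actions are independent of $\theta$. Their total expected regret with respect to $\theta$ is therefore $NT\,\mathbb E\|\theta\|$.

In the attacked run, omitting the attacked agents removes at most $2pNT\,\mathbb E\|\theta\|$. By Cauchy–Schwarz, the total variation error and the inadmissible parameters remove $O(e^{-\iota/2}NT\tau\sqrt d)$. So some admissible instance and attack have

$$\mathbb ER_T\ge\tfrac12NT\tau\sqrt d=\tilde\Omega\big(\min\{NT,f\sqrt{dT}\}\big).$$

**Combining the steps.** Theorem 6 follows from Steps 1 and 3 when $b\le d/100$, and from Steps 1 and 4 otherwise.

For Theorem 5 with $b\le d/100$, combine Steps 1, 2 and 3 with $\chi=0$. If $f<\iota$, Step 3 is not needed, because then $f(f+d)\le2\iota fd$.

For Theorem 5 with $b>d/100$, the last term of the claimed bound is $O(f\sqrt{dT}+d\sqrt{NT})$. Steps 1 and 4 cover it, and Step 1 alone suffices if $f<\iota$.

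Steps 1–3 all bound the regret with no attack, which proves the final assertion of Theorem 6. ∎
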